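# On the Independence Needed to Beat SVD in the Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In a stochastic block model with many clusters, exhaustive search succeeds at a much weaker signal than the vanilla SVD algorithm needs. This paper asks how much independence among the edges such an improvement requires.

We study the symmetric model with edge probabilities $p>q$ and only $t$-wise independent edges. Vanilla SVD works as soon as $t=O(\log^2 n)$. Our main theorem is a converse that applies to all algorithms, whatever their running time. Below the Kesten–Stigum threshold, we construct exactly $t$-wise independent models in which the clusters cannot be recovered even weakly. For dense graphs the construction works up to $t\approx (p-q)^{-2}$. This is tight up to logarithmic factors, since slightly more independence lets exhaustive search match its performance in the ordinary model. For sparse graphs, including those of constant average degree, it works up to $t=n^{\Omega(1)}$. In these ranges the Kesten–Stigum threshold is an information-theoretic threshold, and vanilla SVD is optimal for exact recovery up to a constant factor.

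## 1 Introduction

A common way to cluster data is to project it onto its top singular vectors and then group nearby points. Mao and Zhang [MZ23] proved that this procedure, with no further steps, recovers the clusters of a symmetric stochastic block model. They also suggested a reason to prefer it: more elaborate algorithms may overfit the model. We give this suggestion a precise form and prove it.

**Stochastic block model.** Let $V$ be a set of $n$ vertices, and draw labels $z\in[k]^V$ uniformly. For a pair $e=\{u,v\}$, let $p_e(z)=p$ if $z_u=z_v$, and $p_e(z)=q$ otherwise. In the *symmetric stochastic block model* (SSBM), each pair $e$ is an edge of $\widehat G$ with probability $p_e(z)$, independently of the others. Throughout, $2\le k\le n$ and $0\le q<p\le 0.9$, and all parameters may depend on $n$. Put

$$\bar p=q+\frac{p-q}{k},\qquad \mathsf{SNR}=\frac{n(p-q)^2}{k^2\,\bar p(1-\bar p)}.$$

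The value $\mathsf{SNR}=1$ is the *Kesten–Stigum (KS) threshold*.

**Limited independence.** A *$t$-wise independent SSBM* is any family $(\mathcal D_z)$ of distributions on graphs such that

$$\Pr_{\widehat G\sim\mathcal D_z}[T\subseteq \widehat G]=\prod_{e\in T}p_e(z)\qquad\text{for every set $T$ of at most $t$ pairs.}$$

Equivalently, given $z$, any $t$ edge indicators are independent and have the usual means. The labels are uniform, and the algorithm sees $\widehat G\sim\mathcal D_z$.

**Measuring recovery.** Let $K(z)$ be the vector indexed by pairs with $K_{uv}(z)=k\mathbf 1[z_u=z_v]-1$. An *estimator* outputs a vector $X$ indexed by pairs. Its *overlap* is

$$\mathsf{ov}(X,z)=\frac{\langle X,K(z)\rangle^2}{\|X\|^2\|K(z)\|^2},$$

with $\mathsf{ov}(0,z)=0$. Exact recovery of the partition gives overlap $1$. *Weak recovery* means that the expected overlap is bounded away from $0$.

### 1.1 Motivations: The Price of Beating a Vanilla Algorithm

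**The gap in the ordinary model.** For fixed $k$, the KS threshold is conjectured to be the limit of efficient weak recovery [DKMZ11]. It is not the statistical limit. For large $k$, exhaustive search succeeds far below it [BMNN16, CX16, AS18]. So in the ordinary SSBM, SVD can be optimal only within a restricted class of algorithms.

**Why limited independence?** We leave the algorithm unrestricted and weaken the model instead. The analysis in [MZ23] replaces the SVD projection by a polynomial of degree $O(\log n)$. This suggests that SVD relies only on the joint laws of a few edges at a time. An algorithm that breaks down when all these laws are kept intact depends on much finer features of the model. The least $t$ that an algorithm tolerates measures that dependence.

### 1.2 Our Results

The benchmark is the following algorithm [Vu18, MZ23].

> **Algorithm 1 (vanilla SVD).** Project the columns of the adjacency matrix $\widehat G$ onto the span of its top $k$ eigenvectors. Cluster the projected columns by distance, for instance by deleting the $k-1$ longest edges of their minimum spanning tree.

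**Theorem 1.1.** *There is a constant $C$ such that, if $t\ge4\lceil\log n\rceil^2$ and*

$$n\ge C\,k\,\frac{kq+p\log n}{(p-q)^2},\tag{1}$$

*then in every $t$-wise independent SSBM, Algorithm 1 recovers the partition with probability $1-O(n^{-1})$.*

Our main result is the converse. In it, the estimator knows the family $(\mathcal D_z)$ and has unlimited time.

**Theorem 1.2.** *For every $\eta\in(0,1/2)$ and integer $m\ge2$ there is $c>0$ with the following property. Suppose that $\mathsf{SNR}\le1-\eta$, and that either*

- *(a) $\ t\log n\le c\,\min\{n,\ q^2/(p-q)^2\}$, or*
- *(b) $\ k\le n^{1/2-\eta}$, $\ p/q\le n^c$ and $\ t\le n^c$.*

*Then there is a $t$-wise independent SSBM in which every estimator has expected overlap at most $1/m+o(1)$. In particular, every algorithm recovers the partition with probability at most $1/m+o(1)$.*

Case (a) allows any number of clusters. Case (b) allows any density, including constant average degree. The next theorem shows that the constant $1$ is sharp, and that the range of $t$ in (a) is nearly sharp for dense graphs.

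**Theorem 1.3.** *Each of the following is achieved by one algorithm in all $t$-wise independent SSBMs.*

1. *Weak recovery, if $\mathsf{SNR}\ge1+\eta$, $k\le n^{1-\eta}$, $p/q\le n^{\eta/4}$ and $t\ge C_\eta\log n$.*
2. *Exact recovery with probability $1-O(n^{-1})$, if $n\ge Ckp\log n/(p-q)^2$ and $t\ge Cp\log^2n/(p-q)^2$.*

Call exact recovery *impossible* if, in some $t$-wise independent SSBM, every algorithm fails with probability at least $0.9$ for large $n$.

**Corollary 1.4.** *Fix $\eta\in(0,1/2)$ and let $k\le n^{1-\eta}$. There are $c,C>0$, depending only on $\eta$, such that the following hold.*

1. *(SVD is optimal.) Under (a) or (b), exact recovery is impossible if $n\le ck(kq+p\log n)/(p-q)^2$.*
2. *(The independence needed to beat SVD.) Let $q\ge\eta$ and $Ck\log n\le n(p-q)^2\le ck^2$. Then exact recovery is*

$$\text{impossible if }\ t\le\frac{c}{(p-q)^2\log n},\qquad\text{and possible if }\ t\ge\frac{C\log^2n}{(p-q)^2}.$$

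Up to constants, part 2 covers all dense parameters for which the ordinary model is solvable but (1) fails. The independence needed thus jumps from $O(\log^2n)$ to about $(p-q)^{-2}$ where the guarantee for SVD ends.

There is also a consequence for the ordinary SSBM. Let $\mathsf{Corr}_{\le d}$ be the supremum of $\mathbb E[gK_{uv}]/\sqrt{\mathbb Eg^2\,\mathbb EK_{uv}^2}$ over polynomials $g(\widehat G)$ of degree at most $d$.

**Corollary 1.5.** *Under the hypotheses of Theorem 1.2, $\mathsf{Corr}_{\le t/2}^2\le1/m+o(1)$. In particular, if $k$ is fixed, $q=\Omega(1)$ and $\mathsf{SNR}\le1-\eta$, then $\mathsf{Corr}_{\le d}=o(1)$ for all $d=o(n/\log n)$.*

### 1.3 Comparison with Existing Work

**Vanilla SVD.** Vu [Vu18] asked for an analysis of Algorithm 1. Following work on a centered variant [MuZ22], Mao and Zhang proved success under full independence when $n\ge Ck(\sqrt{kp}\log^6n+\sqrt{\log n})^2/(p-q)^2$. Condition (1) has no $\log^6n$ factor, which Corollary 1.4 needs.

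**Low-degree lower bounds.** The closest results are those of Sohn and Wein [SW25] and Chin, Mossel, Sohn and Wein [CMSW25]. They show that polynomials of degree $n^c$, for a small constant $c$, fail below the KS threshold. The latter paper covers $k\le n^{1/2-\eta}$, and shows that the threshold can be crossed when $k\gg\sqrt n$.

These results concern polynomial estimators, whereas Theorem 1.2 concerns all estimators. For dense graphs, Corollary 1.5 also raises the degree to nearly $\min\{n,(p-q)^{-2}\}$. In the other direction, [CMSW25] gives a quantitative rate for the correlation and does not restrict $p/q$.

**Modified models.** Alon and Nussboim [AN08] studied random graphs with limited independence, and transferred spectral norm bounds to them through traces. Moitra, Perry and Wein [MPW16] showed that a monotone adversary moves the threshold for two clusters. Steinhardt [Ste17] showed that the statistical threshold of a semirandom planted clique problem is about $\sqrt n$, and asked whether robustness implies tractability. Hiding the truth among decoys is familiar from such models, and planting quietly is the theme of [BBKMW21]. Our adversary is far more constrained, since it may not alter the joint law of any $t$ edges.

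### 1.4 Proof Outline and Technical Contributions

**Planting decoys.** We plant $m$ independent labelings symmetrically, so that no estimator can tell which one is real. Averaging over the decoys multiplies $\Pr[T\subseteq\widehat G]$ by $Z(T)^{m-1}$, where $Z$ is a Potts partition function. We need a nonnegative weight on graphs that cancels this factor and preserves the symmetry.

**Cancelling by a square.** Möbius inversion gives a polynomial $W$ with the right moments, but $W$ need not be nonnegative. We show that it is positive when restricted to any small set of pairs. We take square roots on these sets, assemble them into a single polynomial $S$, and use the weight $S^2$. The remaining error is $n^{-\Omega(t)}$ and can be corrected exactly.

**Where the thresholds come from.** The error is a sum over large bridgeless graphs, which we cut into paths. A path of length $\ell$ contributes about $\mathsf{SNR}^\ell$, which gives the KS threshold. In the dense case, each independent cycle of a graph with $L$ edges contributes about $L(p-q)^2$, which gives the bound on $t$.

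**Technical contribution.** The square-root construction turns a positivity problem into a problem about the complex zeros of $W$. The sharp range of $t$ requires a zero-free region that stays large at vertices of high degree. We obtain it by comparing a strong orientation of a graph with its reverse (Lemma 4.1).

### 1.5 Discussion and Future Directions

Theorem 1.2 is not a running-time lower bound, and we do not claim that our model can be sampled efficiently. It says that no analysis using only moments of order at most $t$ can certify an algorithm below the KS threshold.

For dense graphs, our two bounds on $t$ differ by a factor $O(\log^3n)$. For sparse graphs they differ polynomially, and we do not know whether $p/(p-q)^2$ is the critical order. Block models with general connection probabilities also remain open.

## 2 Preliminaries

**Notations.** Logarithms are natural. For a matrix $Y$, $Y[u]$ is row $u$, $Y_u$ is column $u$, $\|Y\|$ is the spectral norm, and $\|Y\|_{2\to\infty}=\max_u\|Y[u]\|$. We write $x^J=\prod_{i\in J}x_i$ and $\partial_J=\prod_{i\in J}\partial/\partial x_i$.

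A set $H$ of pairs is identified with the graph it spans, and $|H|$ is its number of edges. Its *cycle rank* is $\beta(H)=\#\text{edges}-\#\text{vertices}+\#\text{components}$.

**Threads.** Let $\Gamma$ be connected and bridgeless. Choose a nonempty set of *nodes* that contains all vertices of degree at least $3$. The nodes cut $\Gamma$ into paths, possibly closed, called *threads*. Nodes and threads form a multigraph, the *skeleton*. Every bridgeless subgraph of $\Gamma$ is a union of threads.

**Möbius transforms.** For a function $g$ on sets of pairs, let $g^*(H)=\sum_{J\subseteq H}(-1)^{|H\setminus J|}g(J)$, so that $g(H)=\sum_{J\subseteq H}g^*(J)$. Call $g$ *cyclic* if $g(\emptyset)=1$, $g$ is multiplicative over vertex-disjoint unions, and deleting a bridge does not change $g$.

**Proposition 2.1.** *If $g$ is cyclic, then $g^*$ is multiplicative over vertex-disjoint unions and vanishes on graphs with a bridge. On a union of threads, $g^*$ can be computed by inclusion–exclusion over whole threads.*

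*Proof.* The defining sum factorizes over vertex-disjoint parts. A bridge $e$ of $H$ is a bridge of every subgraph that contains it, so the terms $J$ and $J\setminus e$ cancel. Hence only unions of threads contribute to $\sum_{J\subseteq H}g^*(J)$, and we may invert this identity over sets of threads. ∎

**Proposition 2.2.** *For independent uniform labelings $z,z'$, we have $\mathsf{ov}(K(z'),z)\to0$ in probability. Moreover, some estimator has expected overlap at least $\mathsf{Corr}_{\le t/2}^2-o(1)$ in every $t$-wise independent SSBM.*

*Proof.* The entries $K_e(z)$ are pairwise independent, with mean $0$, variance $k-1$ and fourth moment at most $k^3$. So $\|K(z)\|^2/\big(\binom n2(k-1)\big)\to1$ in $L^2$, while $\mathbb E\langle K(z),K(z')\rangle^2=\binom n2(k-1)^2$. This gives the first claim.

For the second, let each $X_{uv}$ be a relabeled copy of the optimal polynomial. The quantities $\mathbb E\langle X,K\rangle$ and $\mathbb E\|X\|^2$ are the same in all $t$-wise independent SSBMs. By Cauchy–Schwarz, $(\mathbb E\langle X,K\rangle)^2\le\mathbb E\|X\|^2\cdot\mathbb E[\mathsf{ov}(X,z)\|K\|^2]$. The concentration of $\|K\|^2$ finishes the proof. ∎

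Corollary 1.5 follows at once from Proposition 2.2 and Theorem 1.2.

## 3 Construction and Analysis of the Hard Model

Assume the hypotheses of Theorem 1.2, and put

$$\varepsilon=\frac{p-q}{k\bar p}\in(0,1),\qquad\theta^2=\frac{\varepsilon^2\bar p}{1-\bar p}=\frac{\mathsf{SNR}}n,\qquad R=\frac pq,\qquad\tau=R-1.$$

Then $p_e(z)=\bar p(1+\varepsilon K_e(z))$ and $k\varepsilon\le\tau$. We choose parameters $L$ and $M$ as follows.

- In case (a), $M$ is a large constant depending on $\eta$ and $m$, and $L=\lceil60\eta^{-1}t\log n\rceil$.
- In case (b), $L=\lfloor n^{\eta/200}\rfloor$ and $M=L^4$.

Let $D=n/M^{26}$. For small $c$ and large $n$,

$$L\ge\frac{60}\eta t\log n,\quad M^{60}L\le n,\quad M^{60}k^2\theta^2L\le1,\quad R^{m+1}\le M^{1/4},\quad mR^m(p-q)\le\frac\eta{200}.\tag{2}$$

In case (a) this follows from $k^2\theta^2\le10\tau^2$ and $\tau^2t\log n\le c$. There we may also assume $M^{60}\tau^2L\le1$ and $R^m\le1+\eta/10$. In case (b) it follows from $p-q\le k\theta\le n^{-\eta}$.

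### 3.1 Planting Several Partitions

For $\mathbf z=(z^1,\dots,z^m)$, let $\mathbb P_{\mathbf z}$ be the product measure with edge probabilities

$$p_e(\mathbf z)=\bar p\prod_{i=1}^m\big(1+\varepsilon K_e(z^i)\big).$$

Each factor lies in $[q/\bar p,\,p/\bar p]$. Hence $0<p_e(\mathbf z)\le R^m\bar p$, and (2) gives $p_e(\mathbf z)\le\bar p+\eta/200$. Call $\mathbf z$ *good* if $\sum_{v\neq u}p_{uv}(\mathbf z)\le(1+\eta/10)n\bar p$ for all $u$.

Averaging over one labeling multiplies $\mathbb P_{\mathbf z}[H\subseteq\widehat G]$ by

$$Z(H)=\mathbb E_z\prod_{e\in H}\big(1+\varepsilon K_e(z)\big)=\sum_{J\subseteq H}\mathrm{fl}(J)\,\varepsilon^{|J|},\qquad \mathrm{fl}(J)=\mathbb E_z\prod_{e\in J}K_e(z).$$

Expanding $K_e$ in the nontrivial characters of $\mathbb Z_k$ shows that $\mathrm{fl}(J)$ counts the nowhere-zero $\mathbb Z_k$-flows on $J$. It therefore lies in $[0,k^{\beta(J)}]$, vanishes if $J$ has a bridge, and is invariant under subdivision. So $Z\ge1$, and

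$$f=Z^{1-m}$$

is a cyclic function with values in $(0,1]$.

Fix a good $\mathbf z$. Write $\mathbb E_T$ for expectation under $\mathbb P_{\mathbf z}$ conditioned on $T\subseteq\widehat G$.

**Lemma 3.1 (Cancelling the decoys).** *There is a real polynomial $S=S_{\mathbf z}(\widehat G)$ such that $|\mathbb E_TS^2-f(T)|\le n^{-10t}$ whenever $|T|\le t$.*

### 3.2 A Square with Prescribed Moments

Write $p_e=p_e(\mathbf z)$ and define

$$\xi_e=\frac{\widehat G_e-p_e}{1-p_e},\qquad W(H)=\sum_{J\subseteq H}f^*(J)\,\xi^J.$$

We have $|\xi_e|\le10$. Under $\mathbb E_T$ the variables $\xi_e$ are independent, equal to $1$ on $T$, and centered off $T$. By Proposition 2.1, $W$ is cyclic for every $\widehat G$.

A *polymer* is a nonempty connected bridgeless graph with at most $L$ edges. Suppose a polymer $\gamma$ is cut into threads $\pi_1,\dots,\pi_N$. Then $W(\gamma)=W_\gamma(\xi^{\pi_1},\dots,\xi^{\pi_N})$ for the multilinear polynomial

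$$W_\gamma(x)=\sum_{J\subseteq[N]}f^*(J)\,x^J,$$

where a set of threads is identified with its union. Put $\varepsilon_i=\varepsilon^{|\pi_i|}$. Let $d_i=\sqrt{\deg(u)\deg(v)}$, where $u,v$ are the ends of $\pi_i$. Let $I_i$ be the smallest interval containing $0$ and all possible values of $\xi^{\pi_i}$.

**Lemma 3.2 (Zero-free region).** *Fix a spanning tree of the skeleton of $\gamma$. There are numbers $a_i\ge1$, with $a_i=k$ off the tree and $\prod_{i\in\mathrm{tree}}a_i\le M^N$, such that $0<|W_\gamma(x)|\le2^N$ for all $x\in\mathbb C^N$ satisfying*

$$\operatorname{dist}(x_i,I_i)\le\frac1{Ma_i\varepsilon_id_i}\qquad(1\le i\le N).$$

The proof is in Section 4. The region is convex and $W_\gamma(0)=1$. So $W_\gamma$ has an analytic square root there, and this root is positive at real points. Since $W$ is cyclic, it follows that $W(H)>0$ whenever $|H|\le L$.

For $|H|\le L$, define $S_H=(\sqrt W)^*(H)$. Proposition 2.1 applies to $\sqrt W$ on these sets. Call $H$ *admissible* if all its components are polymers, and extend $S_H$ to admissible $H$ as the product over components, with $S_\emptyset=1$. Our polynomial is

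$$S=\sum_{H\text{ admissible},\ |H|\le D}S_H.$$

Squaring $\sum_{H\subseteq\Gamma}S_H=\sqrt{W(\Gamma)}$ and applying Möbius inversion gives

$$\sum_{H_1\cup H_2=\Gamma}S_{H_1}S_{H_2}=f^*(\Gamma)\,\xi^\Gamma\qquad\text{for }|\Gamma|\le L.\tag{3}$$

Here and below, $H_1$ and $H_2$ range over admissible sets. Larger unions are controlled by the next lemma, which is proved in Section 5.

**Lemma 3.3 (Connected unions).** *There are numbers $\psi(\Gamma)\ge0$, indexed by nonempty connected graphs with $|\Gamma|\le2D$, such that for every $T$,*

$$\sum_{H_1\cup H_2=\Gamma}|\mathbb E_TS_{H_1}S_{H_2}|\le n^{4|T\cap\Gamma|}\psi(\Gamma),\qquad\text{and}\qquad\sum_\Gamma(1+\eta/2)^{|\Gamma|}\psi(\Gamma)\le\frac DM.$$

*Proof of Lemma 3.1.* Expand $\mathbb E_TS^2$ and group the terms by $H=H_1\cup H_2$. If $|H|\le D$, the size cutoff in $S$ is irrelevant. The contribution of $H$ is then the product, over its components $\Gamma$, of $\sum_{H_1\cup H_2=\Gamma}\mathbb E_TS_{H_1}S_{H_2}$. By (3), a component with at most $L$ edges contributes the factor $f^*(\Gamma)\mathbf 1[\Gamma\subseteq T]$. Note that $t\le L\le D$ and $1+\eta/2\ge e^{\eta/3}$. There are three kinds of $H$.

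1. *$|H|\le D$ and every component has at most $L$ edges.* These contribute exactly $\sum_{H\subseteq T}f^*(H)=f(T)$.

2. *$|H|\le D$ and some component has more than $L$ edges.* The small components contribute at most $\sum_{J\subseteq T}|f^*(J)|\le3^t$. By Lemma 3.3, $\sum_{|\Gamma|>L}\psi(\Gamma)\le ne^{-\eta L/3}\le n^{1-20t}$. The total is at most $3^tn^{4t}\big(\exp(n^{1-20t})-1\big)$.

3. *$D<|H|\le2D$.* Bounding every term in absolute value, Lemma 3.3 gives at most $n^{4t}e^{-\eta D/3}e^{D/M}\le n^{4t}e^{-\eta L/4}\le n^{-11t}$.

The last two contributions sum to at most $n^{-10t}$. ∎

### 3.3 Putting It Together

*Proof of Theorem 1.2.* Call $z$ *typical* if $(z,z^2,\dots,z^m)$ is good with probability at least $1-n^{-10t}$ over uniform $z^2,\dots,z^m$. In case (a), every tuple is good.

In case (b), with probability $1-o(1)$ all clusters of $z$ have size at most $(1+\eta/30)n/k$. Fix such a $z$ and a vertex $u$, and condition on the labels of $u$. Then $\sum_vp_{uv}(\mathbf z)$ is a sum of independent terms in $[0,L\bar p]$, with mean at most $(1+\eta/30)n\bar p$. By Hoeffding's inequality, $\mathbf z$ fails to be good with probability at most $ne^{-\Omega(n/L^2)}\le n^{-10t}$. So in both cases $z$ is typical with probability $1-o(1)$.

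**Matching the moments.** For atypical $z$, let $\mathcal D_z$ be the ordinary SSBM law $\mathbb P_z$. For typical $z$, take $z^1=z$ and define a nonnegative measure on graphs by

$$\nu_z=\mathbb E_{z^2,\dots,z^m}\big[\mathbf 1[\mathbf z\text{ good}]\,S_{\mathbf z}^2\,\mathbb P_{\mathbf z}\big].$$

For $|T|\le t$, the ratio $\prod_{e\in T}p_e(\mathbf z)/p_e(z)$ has mean $1/f(T)$ and is at most $n^t$. Lemma 3.1 therefore gives

$$\nu_z[T\subseteq\widehat G]=(1\pm n^{-8t})\prod_{e\in T}p_e(z).$$

We remove this error by mixing in a small correction, in the manner of [AGM03, OZ18]. Define

$$g(T)=1-\Big(1-\frac1n\Big)\frac{\nu_z[T\subseteq\widehat G]}{\prod_{e\in T}p_e(z)},\qquad h=\sum_{|J|\le t}g^*(J)\prod_{e\in J}\frac{\widehat G_e-p_e(z)}{1-p_e(z)}.$$

Then $g(T)=1/n\pm n^{-8t}$, so $|g^*(J)|\le2^tn^{-8t}$ for $J\ne\emptyset$. There are at most $n^{2t}$ sets $J$, so $h\ge1/n-20^tn^{-6t}>0$ on every graph. Also, the measure $h\,\mathbb P_z$ gives the event $T\subseteq\widehat G$ mass $g(T)\prod_{e\in T}p_e(z)$. Hence

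$$\mathcal D_z=(1-1/n)\,\nu_z+h\,\mathbb P_z$$

has exactly the required moments. The case $T=\emptyset$ shows that it is a probability measure.

**No estimator succeeds.** Let $\Psi$ be the measure on pairs $(\mathbf z,\widehat G)$ with mass $k^{-nm}\mathbf 1[\mathbf z\text{ good}]\,S_{\mathbf z}(\widehat G)^2\,\mathbb P_{\mathbf z}(\widehat G)$. It is symmetric in $z^1,\dots,z^m$, because $S_{\mathbf z}$ depends on $\mathbf z$ only through the numbers $p_e(\mathbf z)$. By Lemma 3.1 with $T=\emptyset$, its $\mathbf z$-marginal is at most $1+o(1)$ times the uniform law. Its $(z^1,\widehat G)$-marginal is within $o(1)$ of our model in total variation. For any estimator $X=X(\widehat G)$,

$$\mathbb E\,\mathsf{ov}(X,z)\le\int\mathsf{ov}(X,z^1)\,d\Psi+o(1)=\frac1m\int\sum_{i=1}^m\mathsf{ov}(X,z^i)\,d\Psi+o(1).$$

The inner sum is at most the top eigenvalue of the Gram matrix of the unit vectors $K(z^i)/\|K(z^i)\|$. This eigenvalue is at most $m$, and it tends to $1$ in probability by Proposition 2.2. The theorem follows. ∎

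## 4 Proof of Lemma 3.2: Zero-Free Regions

Give the nodes of $\gamma$ independent uniform labels. Let $K_i=k\mathbf 1[\text{the ends of $\pi_i$ have equal labels}]-1$, and put

$$Z_\gamma(x)=\mathbb E\prod_{i=1}^N(1+\varepsilon_ix_iK_i)=\sum_{J\subseteq[N]}\mathrm{fl}(J)\prod_{i\in J}\varepsilon_ix_i.$$

Then $W_\gamma$ is the multilinear polynomial that agrees with $Z_\gamma^{1-m}$ on $\{0,1\}^N$.

### 4.1 Case (a)

**Lemma 4.1.** *Consider a polymer cut into $N$ threads. Let $F(y)=\sum_{J\subseteq[N]}g(J)y^J$, where $g(\emptyset)=1$, $g$ is multiplicative over node-disjoint unions, $g(J)=0$ if $J$ has a bridge, and $|g(J)|\le\prod_{\text{nodes }v}\sqrt{\deg_J(v)!}$. Then $2^{-N}\le|F(y)|\le2^N$ whenever*

$$|y_i|\le\delta_i:=\frac1{40d_i}+(M\tau)^{|\pi_i|}\qquad(1\le i\le N).$$

*Proof.* Let $A$ be the adjacency matrix of the skeleton with weights $\delta_i$, counting loops twice. The weights $1/d_i$ give the normalized adjacency matrix, which has norm $1$. Threads of length one form a simple graph with at most $L$ edges, whose adjacency matrix has norm at most $\sqrt{2L}$. Therefore

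$$\|A\|\le\frac1{40}+M\tau\sqrt{2L}+2L(M\tau)^2\le\frac1{16}.$$

Let $\phi>0$ be a Perron vector of $A$. Give thread $i$, directed from $u$ to $v$, the weight $\delta_i\phi_v/\phi_u$. The arcs leaving any node then have total weight at most $1/16$. For an oriented subgraph $O$, let $\omega(O)$ be the product of its arc weights times $\prod_v\mathrm{outdeg}_O(v)!$.

Let $J$ be connected and bridgeless, with $j$ threads. By Robbins' theorem [Rob39], it has a strongly connected orientation $O$. The reverse $O'$ is also strongly connected. Since $(a+b)!\le2^{a+b}a!\,b!$,

$$|g(J)y^J|\le2^j\sqrt{\omega(O)\omega(O')}\le2^j\max\{\omega(O),\omega(O')\}.$$

Fix a node $v$. We sum $\omega(O)$ over strongly connected $O$ that contain $v$ and have $j$ arcs, exploring $O$ from $v$ in breadth-first order. The successive out-degrees form one of at most $2^j$ compositions of $j$. At a node of out-degree $a$, summing over the set of outgoing arcs and multiplying by $a!$ gives at most $16^{-a}$. So the sum is at most $8^{-j}$. As $J$ has at most $j$ nodes,

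$$\sum_{J\ni v,\ J\text{ connected}}|g(J)y^J|\,2^{\#\mathrm{nodes}(J)-1}\le\frac12\sum_{j\ge1}2^{-j}=\frac12.\tag{4}$$

We finish with the standard induction for polymer systems [GK71]. For a node set $U$, let $F_U$ be the part of $F$ that uses only nodes of $U$. For $v\in U$,

$$F_U=F_{U-v}+\sum_{J\ni v}g(J)y^JF_{U\setminus\mathrm{nodes}(J)},$$

where $J$ ranges over connected sets of threads inside $U$. By (4) and induction on $|U|$, we get $|F_U/F_{U-v}-1|\le1/2$. There are at most $N$ nodes, so the lemma follows. ∎

Take $a_i=1$ on the tree and $a_i=k$ off it. Then $\mathrm{fl}(J)\le k^{\beta(J)}\le a^J$ and $a_i\varepsilon_i\le\tau^{|\pi_i|}$. We apply Lemma 4.1 twice.

First, let $J$ be a connected bridgeless union of $j$ threads, and let $d_i^J$ denote $d_i$ computed inside $J$. Apply the lemma to $Z_J$, with $y_i=a_i\varepsilon_ix_i$. It gives $|Z_J(x)|\ge2^{-j}$ whenever $|x_i|\le1+1/(40a_i\varepsilon_id_i^J)$. Since $f^*(J)$ is the integral of $\partial_JZ_J^{1-m}$ over $[0,1]^J$, Cauchy's estimate yields

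$$|f^*(J)|\le2^{mj}\prod_{i\in J}40a_i\varepsilon_id_i^J\le\prod_{i\in J}(M_0a_i\varepsilon_i)\prod_v\sqrt{\deg_J(v)!},\qquad M_0=40e\,2^m.$$

The last step uses $\prod_id_i^J=\prod_v\deg_J(v)^{\deg_J(v)/2}$ and $a^a\le e^aa!$.

Second, this bound lets us apply the lemma to $W_\gamma$, with $y_i=M_0a_i\varepsilon_ix_i$. On the region of Lemma 3.2, provided $M\ge40M_0$,

$$|y_i|\le M_0(10\tau)^{|\pi_i|}+\frac{M_0}{Md_i}\le\delta_i.$$

This proves Lemma 3.2 in case (a).

### 4.2 Case (b)

A single edge may now be strongly informative, so we expand around the whole cube $[0,1]^N$. Suppose $P$ is multilinear in $N\le L$ variables, is positive on the cube, and satisfies $|\partial_JP|\le P\,b^J$ there for all $J$. Taylor expansion shows that, for $x$ in the cube and $\delta\le1$,

$$|P(x+y)/P(x)-1|\le e^\delta-1\le2\delta\qquad\text{if }|y_i|\le\delta/(Lb_i)\text{ for all }i.\tag{5}$$

Root the tree. For a tree thread with child node $v$, put $a_i=\min\{k,R^{\deg(v)}\}$. The product of these numbers is at most $R^{2N}\le M^N$.

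**Derivatives of $Z_\gamma$.** For $x$ in the cube, consider the law on node labels with density $Z_\gamma(x)^{-1}\prod_i(1+\varepsilon_ix_iK_i)$. Each factor lies in $[q/\bar p,\,p/\bar p]$, an interval that contains $1$ and whose endpoints have ratio $R$.

Fix a set of tree threads, and condition on all labels except those of their child nodes. Exactly one assignment to the child nodes makes all these threads monochromatic. It has probability at most $\prod_vR^{\deg(v)}/k$, with the product over the child nodes. Now use $|K_i|\le k$ when $a_i=k$, and $|K_i|\le1+k\mathbf 1[\text{equal labels}]$ otherwise. This shows that $\prod_{i\in J}|K_i|$ has mean at most $\prod_{i\in J}2a_i$. Hence, on the cube,

$$|\partial_JZ_\gamma|\le Z_\gamma\,b^J,\qquad b_i=2Ra_i\varepsilon_i.$$

**Derivatives of $W_\gamma$.** By (5) with $\delta=1/(4m)$, we have $|Z_\gamma(x+y)^{1-m}|\le2Z_\gamma(x)^{1-m}$ when $|y_i|\le1/(4mLb_i)$. Cauchy's estimate gives $|\partial_JZ_\gamma^{1-m}|\le Z_\gamma^{1-m}\prod_{i\in J}8mLb_i$ on the cube.

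At a corner, $\partial_JW_\gamma$ is the integral of $\partial_JZ_\gamma^{1-m}$ over the face through that corner in the directions $J$. Moving one coordinate within $[0,1]$ changes $Z_\gamma$ by a factor of at most $R$. So at every corner,

$$|\partial_JW_\gamma|\le W_\gamma\prod_{i\in J}8mLR^mb_i.$$

By multilinearity the same bound holds on the whole cube, where also $0<W_\gamma\le1$. Apply (5) with $\delta=1/4$, and note that $128mL^2R^{m+1}\le M$. We get $0<|W_\gamma(x)|\le3/2$ whenever $\operatorname{dist}(x_i,[0,1])\le2/(Ma_i\varepsilon_i)$ for all $i$.

**The intervals $I_i$.** If all pairs of $\pi_i$ are edges of $\widehat G$, then $\xi^{\pi_i}=1$. An absent pair $e$ satisfies

$$k\varepsilon|\xi_e|\le11R^m(p-q)\le11Ln^{-\eta}\le1/M,$$

and every pair satisfies $\varepsilon|\xi_e|\le1$. So every other value of $\xi^{\pi_i}$ has modulus at most $1/(Mk\varepsilon_i)$. Thus $I_i$ lies within $1/(Ma_i\varepsilon_i)$ of $[0,1]$. Since $d_i\ge1$, Lemma 3.2 follows. ∎

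## 5 Proof of Lemma 3.3: Summing over Connected Unions

Put $w_e=\varepsilon^2p_e/(1-p_e)+n^{-4}$. Since $\mathbf z$ is good and $p_e\le\bar p+\eta/200$,

$$\sum_vw_{uv}\le(1+\eta/10)^2\,\mathsf{SNR}+n^{-3}\le1-\eta/2,\qquad w_e\le w_*:=2M\theta^2+n^{-4}.\tag{6}$$

Let $H_1,H_2$ be admissible with connected union $\Gamma$, which is then bridgeless. Take as nodes its vertices of degree at least $3$, or a single vertex if $\Gamma$ is a cycle. If $\Gamma$ has $N$ threads and cycle rank $\beta$, then $N\le3\beta$. Each polymer of $H_1$ or $H_2$ is a union of threads.

In the skeleton, choose a spanning forest of $H_1\cap H_2$, and extend it to spanning forests $F_1$ of $H_1$ and $F_2$ of $H_2$. A common thread lies in both forests or in neither. Call the threads outside $F_1\cup F_2$ *closing*, and let $b\ge1$ be their number. Then $F_1\cup F_2$ is connected and has cycle rank $\beta-b$.

**The weight of one pair.** By Proposition 2.1, $S_\gamma$ is an alternating sum of values of $\sqrt{W_\gamma}$, in which subsets of the thread variables are set to zero. So $S_{H_1}S_{H_2}$ is a function $F$ of the variables $x_i=\xi^{\pi_i}$, and $F$ vanishes if any $x_i=0$.

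Apply Lemma 3.2 to each polymer with its tree in $F_1$ or $F_2$. For a thread in two polymers, take the larger $a_i$. Compute $d_i$ in $\Gamma$, which only shrinks the region. The polymers have at most $2N$ threads in total. Hence $\prod_ia_i\le k^bM^{2N}$, and $F$ is analytic and bounded by $8^N$ on the region

$$\operatorname{dist}(x_i,I_i)\le r_i:=1/(Ma_i\varepsilon_id_i).$$

The $x_i$ are independent. Because $F$ vanishes at $x_i=0$, we obtain $\mathbb E_TF$ by applying the functional $\varphi\mapsto\mathbb E_T\varphi(x_i)-\varphi(0)$ in each variable in turn. If $\pi_i\not\subseteq T$, then $\mathbb E_Tx_i=0$. Taylor's theorem and Cauchy's estimate then give

$$|\mathbb E_T\varphi(x_i)-\varphi(0)|\le r_i^{-2}\,\mathbb E_Tx_i^2\,\sup|\varphi|\le M^2a_i^2d_i^2\,w^{\pi_i\setminus T}\sup|\varphi|.$$

If $\pi_i\subseteq T$, the final bound holds trivially. Now use $\prod_id_i^2\le e^{2N}\prod_v\deg(v)!$ and $w_e\ge n^{-4}$ to get

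$$|\mathbb E_TS_{H_1}S_{H_2}|\le n^{4|T\cap\Gamma|}\cdot M^{7N}k^{2b}\,w^\Gamma\prod_{\text{nodes }v}\deg(v)!.\tag{7}$$

Define $\psi(\Gamma)$ as the sum, over pairs with union $\Gamma$, of the right side of (7) without its first factor.

**Counting skeletons.** The product $\prod_v\deg(v)!$ is the number of ways to order the thread-ends at every node. So we count pairs equipped with such orders, and drop this factor. We claim that their skeletons, with orders and with membership in $H_1,H_2$ marked, fall into at most

$$24^{2N}(2N)^{\beta-b}(2L)^b\tag{8}$$

isomorphism classes for given $N,\beta,b$.

To see this, take a rooted spanning tree of $F_1\cup F_2$, and list the $2N$ thread-ends node by node in breadth-first order. For each end, record:

- whether it is the last end at its node;
- which of $H_1,H_2$ contain it;
- whether it leads to the parent, leads to a child, is closing, or is none of these.

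These $24^{2N}$ choices determine the tree. The remaining non-closing ends can be paired in at most $(2N)^{\beta-b}$ ways. This determines $F_1$ and $F_2$, and hence the node sets of all polymers. Each closing end is then paired with one of at most $2L$ ends of its own polymer. This proves (8).

**Summing over embeddings.** Let $\rho=1+\eta/2$, so that $\rho(1-\eta/2)=1-\eta^2/4$. Fix a skeleton, and sum $\rho^{|\Gamma|}w^\Gamma$ over thread lengths and placements in $V$. The root has $n$ placements. On each of the $\beta$ threads outside the tree, bound one edge weight by $w_*$. The other edges form a tree, which we sum from the leaves using (6). Each length contributes a geometric series, and the result is at most $n(2w_*)^\beta(4/\eta^2)^N$.

Combine this with (7) and (8), taking $M\ge24^2\cdot4/\eta^2$ and using $N\le\min\{3\beta,2D\}$. Writing $j=\beta-b$, we get

$$\sum_\Gamma\rho^{|\Gamma|}\psi(\Gamma)\le2n\sum_{b\ge1}\big(4M^{24}k^2w_*L\big)^b\sum_{j\ge0}\big(8M^{24}w_*D\big)^j.$$

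By (2), $k^2w_*L\le3M^{-59}$. Also $w_*\le3M/n$. So the two ratios are at most $12M^{-35}$ and $1/2$. The sum is at most $96nM^{-35}\le D/M$. ∎

## A Useful Inequalities

In both statements, $C$ is an absolute constant and $r\ge2$.

**Proposition A.1 ([BvH16, Corollary 3.12 and Remark 3.13]).** *Let $E$ be a symmetric $n\times n$ matrix whose upper entries are independent, centered and bounded by $1$. Suppose the variances in each row sum to at most $v$. Then $\Pr[\|E\|\ge C\sqrt v+x]\le ne^{-x^2/C}$ for $x\ge0$. Consequently $(\mathbb E\|E\|^r)^{1/r}=O(\sqrt v+\sqrt{\log n}+\sqrt r)$.*

**Proposition A.2 (Talagrand's inequality in moment form [GLZ00]).** *Let $x$ be a row vector with independent centered entries, bounded by $1$, of variances $\sigma_v^2\le\sigma^2$. For a fixed matrix $Y$,*

$$(\mathbb E\|xY\|^r)^{1/r}\le C\Big(\big(\textstyle\sum_v\sigma_v^2\|Y[v]\|^2\big)^{1/2}+\sigma\sqrt r\,\|Y\|+r\|Y\|_{2\to\infty}\Big).$$

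## B Analysis of Vanilla SVD

Let $s=n/k$ and $\mu=(p-q)s$. Let $B\in\{0,1\}^{V\times k}$ be the membership matrix of the clusters $V_1,\dots,V_k$. Write

$$\widehat G+pI=G+E,\qquad G=q\mathbf 1\mathbf 1^\top+(p-q)BB^\top.$$

Given $z$, the matrix $E$ is centered and has zero diagonal.

Both (1) and the hypothesis of Theorem 1.3(2) give $\mu^2\ge Csp\log n$, and hence $s\ge\mu\ge C\log n$. So with probability $1-O(n^{-1})$ all clusters have size in $[s/2,2s]$. We condition on such a $z$. Put $\kappa=\sqrt{n\bar p}+\sqrt{sp\log n}+\log n$.

**Lemma B.1.** *If $t\ge4\lceil\log n\rceil^2$, then with probability $1-O(n^{-1})$ we have $\|E\|\le C_0\kappa$ and $\|E^jB\|_{2\to\infty}\le(C_0\kappa)^j$ for all $j\ge1$. Here $C_0$ is an absolute constant.*

*Proof.* Let $h=\lceil\log n\rceil$, $r=4h$, and $r_j=2r/(1+j/h)\in[r,2r]$ for $0\le j\le h$. First assume full independence. By Proposition A.1, $\|E\|$ has $L^{2rh}$ norm at most $C_1\kappa$.

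Let $\alpha_j$ be the largest $L^{r_j}$ norm of $\|F^jB\|_{2\to\infty}$, where $F$ is obtained from $E$ by zeroing the rows and columns of a fixed vertex set. Then $\alpha_0=1$. We leave one vertex out, as in [AFWZ20]. Let $F'$ be $F$ with row and column $u$ zeroed. Splitting walks at their last visit to $u$ gives

$$(F^jB)[u]=(F^j)_{uu}B[u]+\sum_{i=0}^{j-1}(F^i)_{uu}\,F[u]\,(F')^{j-1-i}B.$$

The row $F[u]$ is independent of $F'$, and $\|B\|\le\sqrt{2s}$. By Proposition A.2, $\|F[u](F')^lB\|$ has $L^{r_l}$ norm at most $C_2\kappa(\alpha_l+(C_1\kappa)^l)$.

Now apply Hölder's inequality, using $|(F^i)_{uu}|\le\|E\|^i$ and $1/r_j\ge1/r_{j-1-i}+i/(2rh)$. The maximum over $u$ costs a factor $n^{1/r}\le2$. Thus

$$\alpha_j\le2(C_1\kappa)^j+2C_2\kappa\sum_{i=0}^{j-1}(C_1\kappa)^i\big(\alpha_{j-1-i}+(C_1\kappa)^{j-1-i}\big).$$

By induction, $\alpha_j\le(C_3\kappa)^j$ with $C_3=4C_1+16C_2$.

For $j\le h$, the quantities $\operatorname{tr}E^r$ and $\|(E^jB)[u]\|^r$ are polynomials of degree at most $rh\le t$ in the edges. Their means are therefore the same under $t$-wise independence. Markov's inequality and a union bound give the claim for $\|E\|$ and for $j\le h$. For $j>h$, use $\|E^jB\|_{2\to\infty}\le\sqrt n\|E\|^j\le(e\|E\|)^j$. ∎

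*Proof of Theorem 1.1.* If $C$ in (1) is large, then $C_0\kappa\le\delta\mu$ and $p\le\delta\mu/\sqrt s$ with $\delta=1/100$. The matrix $G$ has rank $k$, and its nonzero eigenvalues are at least $\mu/2$. Let $U$ and $\Lambda$ hold the top $k$ eigenvectors and eigenvalues of $G+E$, and let $P=UU^\top$. This is the projection used by Algorithm 1. By Weyl's inequality, $\|\Lambda^{-1}\|\le4/\mu$, and all other eigenvalues have modulus at most $\delta\mu$. As in [Vu18, MZ23], we bound a noise term and a deviation term.

*Noise term.* The matrix $GU\Lambda^{-1}=U-EU\Lambda^{-1}$ has norm at most $2$, and its columns lie in the range of $B$. So it equals $BY$ with $\|Y\|\le3/\sqrt s$. Iterating gives the Neumann series $U=\sum_{j\ge0}E^jBY\Lambda^{-j}$ (compare [EBW18]). Hence

$$\|PE_u\|=\|(EU)[u]\|\le\frac3{\sqrt s}\sum_{j\ge0}(\delta\mu)^{j+1}(4/\mu)^j\le\frac{6\delta\mu}{\sqrt s}.$$

*Deviation term.* We have $\|(I-P)G\|\le2\delta\mu$, and the column $G_u$ is repeated at least $s/2$ times. So $\|(I-P)G_u\|\le3\delta\mu/\sqrt s$.

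Including the diagonal shift, $\|P\widehat G_u-G_u\|\le0.1\mu/\sqrt s$ for all $u$. Columns of $G$ are equal within a cluster, and at distance at least $\mu/\sqrt s$ across clusters. So the projected distances are at most $0.2\mu/\sqrt s$ within clusters and at least $0.8\mu/\sqrt s$ across them. ∎

## C Tightness

### C.1 Proof of Theorem 1.3(1)

We use the self-avoiding walk estimator of [HS17]. Let $\chi_e=(\widehat G_e-\bar p)/\sqrt{\bar p(1-\bar p)}$ and $\ell=\lceil\log n/\log(1+\eta)\rceil$. Let $g=\sum_\pi\chi^\pi$, summed over paths of length $\ell$ from $u$ to $v$. By Proposition 2.2, it suffices to bound the correlation of $g$ from below in the ordinary SSBM. Keep the notation $\theta,R$ of Section 3.

We have $\mathbb E[\chi_e\mid z]=\theta K_e$. Averaging a product of $K$'s over the interior labels of a path gives $K$ of its ends. So $\mathbb E[gK_{uv}]=(1-o(1))n^{\ell-1}\theta^\ell(k-1)$. Also, $\mathbb E[\chi_e^2\mid z]$ lies in $[0,10R]$ and averages to $1$ over either label.

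Consider two paths whose common vertices and edges form a forest with $j$ edges and $h$ components. Their union has cycle rank $h-1$. Each intersection pattern has at most $n^{2\ell-j-h}$ placements, and carries the factor $\theta^{2\ell-2j}$. We measure contributions to $\mathbb Eg^2$ in units of $n^{2\ell-2}\theta^{2\ell}k$.

- If $h=1$, the paths coincide. The contribution is at most $n\,\mathsf{SNR}^{-\ell}\le1$.
- If $h=2$, they share an initial and a final segment. There are $j+1$ patterns, and the label average is $k-1$. The contribution is at most $\sum_j(j+1)\mathsf{SNR}^{-j}=O_\eta(1)$.
- If $h\ge3$, there are at most $(2(\ell+1)^3)^h$ patterns. After averaging over interior labels, each of the $h$ shared segments gives at most $10R$, and each of the $2h-2$ other segments gives a factor $K$. Use $\mathbb E|K|\le2$ on a spanning forest of the latter segments, and $|K|\le k$ on the rest. The label average is at most $(40R)^hk^{h-1}$. The contribution is at most $\sum_{h\ge3}(80R(\ell+1)^3)^h(k/n)^{h-2}=o(1)$.

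Thus the correlation is $\Omega_\eta(1)$, and $t\ge2\ell$ suffices. ∎

### C.2 Proof of Theorem 1.3(2)

Use the notation of Appendix B, now with $\delta=1/20$. Let $\ell=\lceil C_1p\log n/(p-q)^2\rceil$ for a large constant $C_1$. If $C$ is large enough, then $\ell\le s/2$ and $t\ge6\ell\log n$. As in subexponential algorithms for sparse PCA [DKWB24], a union bound over sets of size $\ell$ is enough.

Put $\tilde E=E/(p-q)$. We claim that, with probability $1-O(n^{-1})$, for all clusters $V_a$ and all $x\in\{0,\pm1\}^V$ with $j$ nonzero entries,

$$\|\tilde E\mathbf 1_{V_a}\|_\infty\le\delta s,\qquad|x^\top\tilde Ex|\le\delta j\max\{j,\ell\}.\tag{9}$$

The first bound follows from the scalar case of Proposition A.2, with moment $4\lceil\log n\rceil$. For the second, let $j\le\ell$ and use the moment $2\lceil2j\log n\rceil\le t$. With probability at least $1-n^{-4j}$,

$$|x^\top Ex|=O\big(j(\sqrt{p\ell\log n}+\log n)\big)\le\delta(p-q)j\ell/2.$$

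There are at most $(2n)^j$ such vectors, so a union bound applies. For $j>\ell$, note that $x^\top Ex$ is $\frac{j(j-1)}{\ell(\ell-1)}$ times the average of the same form over the restrictions of $x$ to $\ell$ of its nonzero coordinates. This proves (9).

The algorithm computes $A=(\widehat G+pI-q\mathbf 1\mathbf 1^\top)/(p-q)=BB^\top+\tilde E$. It outputs all sets $Q$ with

$$s/2\le|Q|\le2s\qquad\text{and}\qquad\big\|A\mathbf 1_Q-|Q|\mathbf 1_Q\big\|_\infty\le\delta s.$$

By (9), every cluster is output. Conversely, suppose $Q$ is output. Then

$$\sum_a|Q\cap V_a|^2=\mathbf 1_Q^\top(A-\tilde E)\mathbf 1_Q\ge(1-3\delta)|Q|^2,$$

so $|Q\cap V_a|\ge(1-3\delta)|Q|$ for some $a$. Let $x=\mathbf 1_Q-\mathbf 1_{V_a}$, which has $j\le4s$ nonzero entries. At each of them,

$$x_u(\tilde Ex)_u\ge(1-3\delta)|Q|-2\delta s\ge s/4.$$

Hence $js/4\le x^\top\tilde Ex\le4\delta js=js/5$. This forces $j=0$, so $Q=V_a$. ∎

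### C.3 Proof of Corollary 1.4

For part 2, the assumptions give $\mathsf{SNR}\le1/2$ and $(p-q)^{-2}\le n$. Apply Theorem 1.2(a) with $m=20$, and Theorem 1.3(2).

For part 1, the hypothesis implies $n(p-q)^2\le2ck^2q$ or $s(p-q)^2\le2cp\log n$. In the first case $\mathsf{SNR}\le20c$, and Theorem 1.2 applies. In the second case recovery fails already in the ordinary SSBM, by the following standard argument (compare [CX16]).

The squared Hellinger distance between $\mathrm{Bernoulli}(p)$ and $\mathrm{Bernoulli}(q)$ is $O((p-q)^2/p)=O(c\log n/s)$, and $s\ge n^\eta$. Fix a set $Q$ of $\lfloor n^{\eta/3}\rfloor$ vertices, and reveal all other labels. With probability $1-o(1)$, each cluster has between $1$ and $2s$ vertices outside $Q$. Exact recovery then determines the labels in $Q$.

Resampling the pairs inside $Q$ with probability $q$ changes the law by $o(1)$ in total variation. After this, the vertices of $Q$ pose independent $k$-ary testing problems. In each one, two hypotheses differ in at most $4s$ coordinates, so their Hellinger affinity is $n^{-O(c)}$. Pairing up the labels shows that each test errs with probability at least $n^{-O(c)}/6$. For small $c$, all tests succeed with probability at most $(1-n^{-O(c)}/6)^{|Q|}=o(1)$. ∎
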